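# Computational complexity and memory usage for multi-frontal direct solvers on meshes with coarse separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a structured grid with $N$ unknowns, the multi-frontal solver needs order $N^{3/2}$ FLOPS in two dimensions and $N^2$ in three. This paper determines how far these costs fall when the order of the energy error is prescribed and the mesh is chosen for the solver. We consider symmetric second-order elliptic Dirichlet problems on a cube, and splines of fixed degree $p$ with any continuity from $C^0$ to $C^{p-1}$. For solutions in $H^{p+1}$, leaving the mesh coarse along randomly shifted separators preserves the order of the expected error and multiplies the FLOPS exponent by $2p/(2p+1)$. For $p=1$ this gives $O(N\log^2N)$ FLOPS in 2D and $O(N^{4/3})$ in 3D, both with $O(N)$ memory. Meshes with corresponding bounds exist for every solution in an adaptive approximation class. For nondegenerate solutions the estimates are sharp, logarithms included, over all shape-regular meshes with local bases and all elimination orderings.

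## 1. Introduction

This paper asks which mesh delivers a given accuracy at the least cost to a multi-frontal direct solver. Collier, Pardo, Paszynski and Calo [1] estimated that cost for B-splines on structured grids. They concluded that an adaptive algorithm for $C^0$ spaces need only consider the error reduction per added unknown, while one for smoother spaces must also price each unknown. We show that, for a direct solver, counting unknowns can lose a power of $N$ even for bilinear elements and a smooth solution. The cheapest meshes are deliberately too coarse along the separators of the elimination tree.

We work on the unit cube in dimension $d\ge2$, with a fixed degree $p$ and with the error measured in $H^1$. Suppose that $N$ unknowns give an error of order $N^{-\sigma/d}$. For smooth solutions, $\sigma=p$. Let $\alpha=2$ stand for memory and $\alpha=3$ for floating point operations (FLOPS), and put

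$$
\gamma=\alpha\,\frac{d-1}{d}\,\frac{2\sigma}{2\sigma+1},\qquad
\Phi_\alpha(N)=\begin{cases}N,&\gamma<1,\\ N(\log N)^{1+d/(2\sigma)},&\gamma=1,\\ N^\gamma,&\gamma>1.\end{cases}\tag{1}
$$

We prove three results.

- If uniform grids converge at this rate, an explicit random coarsening of the grid keeps the rate in expectation and costs $O(\Phi_\alpha(N))$. It needs no knowledge of the solution beyond $\sigma$ (Theorem 1).
- If only adaptive meshes converge at this rate, there still exist meshes with this rate and this cost (Theorem 2).
- For nondegenerate solutions, no shape-regular mesh with a local basis does better under any ordering. For linear elements in 2D and a solution with a definite Hessian on some subsquare, this holds for all triangulations, however anisotropic (Theorem 3).

Most earlier estimates take the mesh as given. Nested dissection [2] is optimal among orderings of a regular grid [3,4]. Meshes refined toward singularities can be cheaper [5], and their elimination trees have been optimized [6].

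The closest work we know is refined isogeometric analysis [7], which also changes the space along the separators. It lowers the continuity there and gains powers of $p$, but leaves the exponent of $N$ unchanged. Coarse interface grids appear in multiscale mortar methods [8], where a higher interface degree compensates for them. Refinement driven by solver cost has been studied for multigrid [9]. Multigrid and compressed factorizations such as [10] can reach nearly linear cost by solving the system approximately. Here the Galerkin system is factored exactly, by an unmodified solver.

Section 2 describes the solver and the spaces, and gives a single level example. Section 3 estimates the error caused by coarsening and then sums the cost over all levels. Section 4 proves the matching lower bounds.

## 2. Multi-frontal direct solver on locally coarsened meshes

Let $\Omega=(0,1)^d$, and let $u\in H^1_0(\Omega)$ solve a second-order problem with a symmetric, bounded and coercive bilinear form. We write $\|\cdot\|_m$ for the $H^m$ norm. By Céa's lemma, the Galerkin error is equivalent to the best approximation error in $\|\cdot\|_1$, so we estimate the latter.

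Distances and diameters use the maximum norm. Constants in $\lesssim$ and $\simeq$ may depend on $d,p,\sigma,\alpha$ and on the constants in the hypotheses, but not on $N$.

Consider a graph with an elimination ordering. The *front* of a vertex $a$ consists of $a$ and all later vertices that can be reached from $a$ by a path whose inner vertices precede $a$. It is the pattern of the corresponding column of the Cholesky factor [11]. With $f_a$ its size, set

$$W_\alpha=\sum_a f_a^{\alpha-1},\qquad 2\le\alpha\le3 .$$

The graph of a basis joins two functions when the interiors of their supports meet. Thus, as in [1], accidental zeros are not exploited. Up to constants, $W_2$ is the memory for the factors and $W_3$ is the number of FLOPS.

### 2.1. Single level example: one coarse separator

The following count is only motivation. Take a smooth solution and a grid of size $h$, so that the squared error is of order $h^{2p}$. Along one hyperplane use elements of size $H\gg h$, and grade back to size $h$ on both sides.

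The affected strip has volume of order $H$, so it adds $H^{2p+1}$ to the squared error. We can therefore afford

$$H=h^{2p/(2p+1)} .$$

The separator now has $H^{1-d}$ unknowns instead of $h^{1-d}$. For $d=2$ and $p=1$ it has $N^{1/3}$ unknowns, and its dense elimination costs $O(N)$.

### 2.2. Multilevel meshes: hierarchical B-splines

Let $\mathcal D_j$ be the closed dyadic cubes of side $2^{-j}$ in $\overline\Omega$, and let $\mathcal D=\bigcup_j\mathcal D_j$. A cube $Q$ has side $\ell_Q$, center $z_Q$ and parent $\hat Q$. Let $\mathcal N_r(Q)$ be the cubes of the same level with centers within $r\ell_Q$ of $z_Q$.

A *tree* is a finite subset of $\mathcal D$ that contains the root $\overline\Omega$ and is closed under taking parents. Subdividing all its cubes produces a mesh. A tree $T$ is *graded* if $\mathcal N_p(\hat Q)\subset T$ for every non-root $Q\in T$. This is an admissibility condition of the kind used in [12]. For any tree $G$, put

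$$G^+=\bigcup_{Q\in G}\mathcal N_{2p}(Q).$$

Then $|G^+|\lesssim|G|$. Also $G^+$ is a graded tree, because $Q'\in\mathcal N_{2p}(Q)$ implies $\mathcal N_p(\hat Q')\subset\mathcal N_{2p}(\hat Q)$.

Fix $0\le k\le p-1$. Let $V_j\subset H_0^1(\Omega)$ be the tensor-product $C^k$ splines of degree $p$ on $\mathcal D_j$, with B-spline basis $\mathcal B_j$. For a graded tree $T$, let $\Omega_0=\overline\Omega$ and $\Omega_{j+1}=\bigcup(T\cap\mathcal D_j)$. Define

$$V(T)=\operatorname{span}\bigcup_j\{B\in\mathcal B_j:\operatorname{supp}B\subset\Omega_j\},\qquad E(T)=\inf_{v\in V(T)}\|u-v\|_1 .$$

The generators with $\operatorname{supp}B\not\subset\Omega_{j+1}$ form the usual hierarchical B-spline basis [13].

A basis function of level $j$ does not overlap $\Omega_{j+2}$. Indeed, if it overlapped $Q\in T\cap\mathcal D_{j+1}$, its support would lie in $\bigcup\mathcal N_p(\hat Q)\subset\Omega_{j+1}$. Hence its support consists of elements of levels $j$ and $j+1$, and overlapping basis functions differ in level by at most one.

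## 3. Computational complexity and memory usage

We first express both the cost and the error in terms of the tree $G$. We then prune that tree along separators.

### 3.1. Cost and error of a tree

Let $R=12p$. Call two cubes *adjacent* if their levels differ by at most one and

$$|z_Q-z_{Q'}|\le R\min(\ell_Q,\ell_{Q'}).$$

This makes every tree a graph, in which a parent is adjacent to its children.

**Lemma 1.** *An ordering of a tree $G$ induces an ordering of the basis of $V(G^+)$ whose cost $W_\alpha$ is larger by at most a constant factor.*

*Proof.* Map a basis function $B$ of level $j\ge1$ to a cube $\pi B\in G\cap\mathcal D_{j-1}$ such that $\operatorname{supp}B$ overlaps a cube of $\mathcal N_{2p}(\pi B)$. Map the functions of level zero to the root.

The support of $B$ lies within $4p\,\ell_{\pi B}$ of the center of $\pi B$. So $\pi$ has bounded fibers, and overlapping functions have equal or adjacent images. Order the functions by their images. Then $\pi$ maps the front of $B$ into the front of $\pi B$. ∎

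For $B\in\mathcal B_j$, local linear independence gives a dual functional $\lambda_B$ carried by one level $j$ cell of $\operatorname{supp}B$, with $L^2$ norm $\lesssim2^{jd/2}$. The operators $\Pi_j=\sum_{B\in\mathcal B_j}\lambda_B(\cdot)B$ are uniformly $L^2$-bounded projectors onto $V_j$. We use the standard multilevel estimates

$$
\Big\|\sum_jv_j\Big\|_1^2\lesssim\sum_j4^j\|v_j\|_0^2\quad(v_j\in V_j),\qquad
\sum_j4^j\|g-\Pi_jg\|_0^2\lesssim\|g\|_1^2\quad(g\in H_0^1),\tag{2}
$$

which follow from the Jackson and Bernstein inequalities for splines [14,15].

For $B\in\mathcal B_{j+1}$, let $c_B(u)=\lambda_B(u-\Pi_ju)$, and let $Q(B)\in\mathcal D_j$ be the parent of the cell carrying $\lambda_B$. Then $u=\Pi_0u+\sum_Bc_B(u)B$. Define a measure on $\mathcal D$ by

$$\mu(Q)=\ell_Q^{\,d-2}\sum_{Q(B)=Q}c_B(u)^2 .$$

The second estimate in (2) gives $\mu(\mathcal D)\lesssim\|u\|_1^2$.

**Lemma 2.** *For every tree $G$ and every graded tree $T$,*

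$$E(G^+)^2\lesssim\mu(\mathcal D\setminus G),\qquad \mu(\mathcal D\setminus T^+)\lesssim E(T)^2 .$$

*Proof.* If $Q(B)\in G$, then $B\in V(G^+)$. The first estimate in (2), applied to the remaining terms of the expansion of $u$, gives the first claim.

For the second, let $v\in V(T)$ and $Q\in\mathcal D_j\setminus T^+$. No cube of $\mathcal N_p(Q)$ belongs to $T$, so $v$ agrees on these cubes with a member of $V_j$. Hence $\Pi_jv=v$ on $Q$, and $c_B(u)=c_B(u-v)$ whenever $Q(B)=Q$. Apply the second estimate in (2) to $u-v$. ∎

### 3.2. Cost of the multi-frontal solver on coarsened structured grids

Say that $u$ has *uniform rate* $\sigma>0$ if $\inf_{v\in V_j}\|u-v\|_1\lesssim2^{-j\sigma}$ for all $j$. Every $u\in H^{p+1}\cap H_0^1$ has uniform rate $p$.

Let $n\ge1$, $h=2^{-n}$ and $N=h^{-d}$. For $0\le i\le n$, set

$$w_i=\max\{(i+1)^{-2},\ (n-i+1)^{-2},\ 1/n\},$$

so that $\sum_iw_i\lesssim1$. Let $H_i$ be the largest power of two with

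$$2^iH_i^{2\sigma+1}\le h^{2\sigma}w_i.\tag{3}$$

Then $H_i\le2^{-i}$ and $H_i<1$. Given a shift $\xi\in[0,1]^d$, define nested families of hyperplanes

$$\Lambda_i=\{x\in\mathbb R^d:\ x_m\in\xi_m+2^{-i}\mathbb Z\text{ for some }m\}.$$

A cube $Q$ is *near* $\Lambda_i$ if $\operatorname{dist}(z_Q,\Lambda_i)\le R\ell_Q$. In that case its parent is also near $\Lambda_i$.

Start with all cubes of side greater than $h$. For each $i$, remove the cubes of side $H_i$ near $\Lambda_i$, together with their descendants. Call the resulting tree $G_\xi$. The space $V(G_\xi^+)$ is a subspace of the structured space $V_n$.

**Theorem 1.** *For every $\xi$, the basis of $V(G_\xi^+)$ has an ordering with $W_\alpha\lesssim\Phi_\alpha(N)$ for all $\alpha\in[2,3]$. If $u$ has uniform rate $\sigma$ and $\xi$ is uniformly distributed, then*

$$\mathbb E\big[E(G_\xi^+)^2\big]\lesssim N^{-2\sigma/d}.$$

*Proof.* **Error.** Lemma 2, applied to uniform grids, gives $\mu\{Q:\ell_Q\le H\}\lesssim H^{2\sigma}$ for dyadic $H$. A cube of side at most $H_i$ lies in exactly one cube of side $H_i$, and that cube is near $\Lambda_i$ with probability at most $2dR\,2^iH_i$. By (3),

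$$\mathbb E\,\mu(\mathcal D\setminus G_\xi)\lesssim h^{2\sigma}+\sum_i2^iH_i^{2\sigma+1}\lesssim h^{2\sigma}.$$

Lemma 2 now gives the error bound.

**Cost.** The *index* of $Q\in G_\xi$ is the least $i$ for which $Q$ is near $\Lambda_i$. It does not exceed the level of $Q$. Eliminate the cubes in order of decreasing index.

A cube of $G_\xi$ with index at most $i$ has side greater than $H_i$, since otherwise it would have been removed. Consider those among them with side at most $2^{1-i}$ and center in a given box of side $2^{1-i}$. There are $O((2^i\ell)^{1-d})$ of each side $\ell$, and hence $O(t_i)$ in total, where

$$t_i=(2^iH_i)^{1-d}.$$

In particular, $O(2^{id}t_i)$ cubes have index $i$.

Let $Q$ have index $i\ge1$, and follow a path from $Q$ to a member of its front. Every step starts from a cube of index at least $i$. Such a cube has side at most $2^{-i}$ and is not near $\Lambda_{i-1}$. Therefore all centers along the path lie in one cell of $\mathbb R^d\setminus\Lambda_{i-1}$. The endpoint has side at most $2^{1-i}$ and index at most $i$, so $f_Q\lesssim t_i$. The same bound holds for $i=0$, with $\Omega$ in place of the cell. By Lemma 1 and the choice of $H_i$,

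$$W_\alpha\lesssim\sum_{i=0}^n2^{id}t_i^\alpha\simeq N\sum_{i=0}^n2^{(n-i)d(\gamma-1)}\,w_i^{-d\gamma/(2\sigma)}.$$

Use $w_i\ge(n-i+1)^{-2}$ if $\gamma<1$, $w_i\ge1/n$ if $\gamma=1$, and $w_i\ge(i+1)^{-2}$ if $\gamma>1$. This gives the three cases of (1). ∎

### 3.3. Cost of the multi-frontal solver on adaptive meshes

Say that $u$ has *adaptive rate* $\sigma>0$ if for every $j\ge0$ some graded tree $T$ has $|T|\le2^j$ and $E(T)\lesssim2^{-j\sigma/d}$. This is the usual approximation class $\mathcal A^{\sigma/d}$, and it allows singular solutions.

**Theorem 2.** *Let $u$ have adaptive rate $\sigma$, and let $N=2^J$ with $J\ge1$. There is a graded tree $T$ with $\dim V(T)\lesssim N$ and $E(T)\lesssim N^{-\sigma/d}$ whose basis has an ordering with $W_\alpha\lesssim\Phi_\alpha(N)$ for all $\alpha\in[2,3]$.*

The separators must now follow the solution. The next lemma adapts the geometric separator argument of [16,17]. The *width* of a set of cubes is the largest number of them on one level. Put $\theta=1-1/d$.

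**Lemma 3.** *There is an integer $r=r(d)$ with the following property. Let $F\subset\mathcal D$ have width at most $m$, where $m\ge1$, and let $Y,Z\subset\mathcal D$ be finite. Then there is a partition $\mathcal D=\Sigma\cup D_1\cup\dots\cup D_r$ such that:*

1. *no edge joins two different sets $D_i$;*
2. *each $D_i$ contains at most a quarter of $Y$ and at most a quarter of $Z$;*
3. *$|\Sigma\cap F|+|\Sigma_{\rm top}|\lesssim m^\theta$, where $\Sigma_{\rm top}$ consists of the cubes of $\Sigma$ with no parent in $\Sigma$.*

*Proof.* We first split one nonempty set $Y$ in two. Let $c=1/(4^d+1)$ and

$$P(x,\rho)=\{Q:|z_Q-x|\le\rho,\ \ell_Q\le\rho\}.$$

Let $\rho_0$ be the least power of two for which some $P(x,\rho_0)$ contains at least $c|Y|$ members of $Y$, and fix this $x$. For $\rho\in[\rho_0,2\rho_0]$, put

$$\Sigma=\{Q:\ell_Q\le\rho,\ \big||z_Q-x|-\rho\big|\le R\ell_Q\},\qquad D'=\{Q:|z_Q-x|<\rho-R\ell_Q\},$$

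and let $D''$ be the remaining cubes.

Every neighbor of $D'$ lies in $P(x,\rho)\subset D'\cup\Sigma$, so no edge joins $D'$ to $D''$. The same inclusion gives $|D''\cap Y|\le(1-c)|Y|$. The set $D'$ is covered by $4^d$ sets $P(x',\rho_0/2)$, so $|D'\cap Y|\le4^dc|Y|=(1-c)|Y|$.

A non-root cube of $\Sigma$ with side at most $\rho/2$ has its parent in $\Sigma$. Hence $|\Sigma_{\rm top}|\lesssim1$.

Choose $\rho$ uniformly. A cube of side $\ell\le2\rho_0$ lies in $\Sigma$ with probability $O(\ell/\rho_0)$, and only $O((\rho_0/\ell)^d)$ such cubes can lie in $\Sigma$ at all. Summing over dyadic $\ell$,

$$\mathbb E|\Sigma\cap F|\lesssim\sum_{\ell\le2\rho_0}\frac{\ell}{\rho_0}\min\{m,(\rho_0/\ell)^d\}\lesssim m^\theta .$$

Fix a value of $\rho$ that attains this bound.

Repeat the construction for the portion of $Y$ in each part, and intersect that part with the new $D'$ and $D''$. After a number of rounds depending only on $d$, each part contains at most a quarter of $Y$. Do the same for $Z$. Finally take the union of all the sets $\Sigma$ and remove it from the parts. Empty parts are allowed. ∎

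*Proof of Theorem 2.* The proof combines tree thresholding [18] with a division into clusters in the manner of [4,19]. The additional step is to discard the cubes of a separator that carry little error.

**Thresholds.** Put $s=\sigma/d$. By Lemma 2 there are trees $A_j$ with $|A_j|\lesssim2^j$ and $\mu(\mathcal D\setminus A_j)\lesssim2^{-2sj}$. Let $A=A_J$, and let $\nu(Q)$ be the $\mu$-measure of $Q$ and all its descendants. For $j<J$, put

$$\tau_j=2^{-(2s+1)j},\qquad F_j=\{Q\in A:\nu(Q)>\tau_j\}.$$

Let $Y_j$ be the members of $F_j$ with no child in $F_j$, and let $Y_J=A$. For $j<J$, the members of $Y_j\setminus A_j$ have disjoint subtrees, all outside $A_j$. Therefore

$$|Y_j|\le|A_j|+\mu(\mathcal D\setminus A_j)/\tau_j\lesssim2^j .$$

Also $|Y_J|\lesssim2^J$.

Let $j_0=\lfloor2\sigma J/(2\sigma+1)\rfloor$. For $j_0\le j\le J$, set

$$w_j=\max\{(j-j_0+1)^{-2},\,(J-j+1)^{-2},\,1/J\},\qquad b_j=b\,2^{2\sigma(J-j)}w_j^{-d},$$

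where $b$ is a large constant. Then $b_j\ge b_J=b$, and $b_{j-1}\simeq b_j$ uniformly in $b$. Moreover $b_{j_0}\ge b\,2^{j_0}\ge|Y_{j_0}|$ for large $b$.

**Splitting.** A *cluster* is a pair $(C,Z)$ of subsets of $A$, called its interior and its interface. Start with the single cluster $(A,\emptyset)$, and run through the stages $j=j_0+1,\dots,J$. In stage $j$, the *load* of a cluster is $|C\cap Y_j|+|Z|$. As long as some cluster has load greater than $b_j$, split it as follows.

1. Apply Lemma 3 to $F=(C\cap F_{j-1})\cup Z$, $Y=C\cap Y_j$ and $Z$, with the least admissible $m$.
2. Put $S=(\Sigma\cap F)\cup(\Sigma_{\rm top}\cap C)$.
3. Declare the cubes of $S\cap C$ to be separator cubes, and discard those of $(\Sigma\cap C)\setminus S$.
4. Replace the cluster by the $r$ clusters $(C\cap D_i,\ (Z\cap D_i)\cup S)$.

At any time, each cube of $A$ is interior to exactly one cluster, or is a separator cube, or is discarded. Interfaces consist of separator cubes. Two further properties hold.

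- **(a)** Every neighbor in $A$ of a cube of $C$ is in $C\cup Z$ or is discarded. This follows by induction from part 1 of Lemma 3.
- **(b)** When a cube is discarded, it has a parent, which is in the current $S$ or is discarded by the end of that split. Indeed, the parent lies in $\Sigma$, and (a) applies to it.

By (b), no interior cube has a discarded child. So by (a), all children in $A$ of a cube of $C$ lie in $C\cup Z$.

**Size of a separator.** We claim that throughout stage $j$, every cluster has $|C\cap Y_{j-1}|\le b_{j-1}$ and $|Z|\le b_{j-1}$. This holds at the start of the stage.

Suppose it holds before a split. From a cube of $C\cap F_{j-1}$, descend through children in $F_{j-1}$ until a cube of $(C\cap Y_{j-1})\cup Z$ is reached. Thus every cube of $F$ contains a cube of that set. Distinct cubes of one level contain distinct such cubes, so $F$ has width at most $2b_{j-1}$. Lemma 3 gives

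$$|S|\lesssim b_j^\theta,\qquad\text{and hence}\qquad r|S|\le\tfrac18\min(b_{j-1},b_j)\tag{4}$$

once $b$ is large enough. We now fix $b$. The new interfaces have size at most $b_{j-1}/4+|S|\le b_{j-1}$, which proves the claim.

**Number of splits.** Consider the sum of $(x-b_j/2)_+$ over the loads $x$ of the current clusters. A split of load $x>b_j$ produces loads that are each at most $x/4+b_j/8$ and total at most $x+b_j/8$. Whether none, one or several of them exceed $b_j/2$, the sum falls by at least $b_j/4$.

Let $N_c(j)$ be the number of splits in stage $j$, and let $\zeta_j$ be the total size of all interfaces at its end, with $\zeta_{j_0}=0$. Then

$$N_c(j)\le\frac{4(|Y_j|+\zeta_{j-1})}{b_j},\qquad \zeta_j\le\zeta_{j-1}+\frac{N_c(j)\,b_j}{8}\le\tfrac32\zeta_{j-1}+\tfrac12|Y_j| .$$

It follows that $\zeta_j\lesssim2^j$ and

$$N_c(j)\lesssim2^j/b_j.\tag{5}$$

**Error.** Let $G$ be the tree obtained from $A$ by deleting the discarded cubes and their descendants, and let $T=G^+$. By (b), a maximal discarded cube is a child of a cube in the set $S$ of its split. If that split occurred in stage $j$, the cube has $\nu\le\tau_{j-1}$. By (4) and (5),

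$$\mu(A\setminus G)\lesssim\sum_jN_c(j)\,b_j^\theta\,\tau_{j-1}\lesssim\sum_j2^{-2sj}b_j^{-1/d}\lesssim2^{-2sJ}\sum_jw_j\lesssim N^{-2s}.$$

Lemma 2 gives $E(T)\lesssim N^{-s}$. Also $\dim V(T)\lesssim|A|\lesssim N$.

**Cost.** In $G$, eliminate first the interiors of the final clusters, and then the sets $S\cap C$ in the reverse order of the splits. By (a), a cube of the first kind has its front in $C\cup Z$, which has size at most $b$. A cube of the second kind has its front in $S\cup Z$. Thus

$$W_\alpha\lesssim N+\sum_{\rm splits}\big(|S|^\alpha+|Z|^\alpha\big).\tag{6}$$

The interfaces $Z_i$ created by one split satisfy

$$\sum_i|Z_i|^\alpha\le2^{\alpha-1}\big((|Z|/4)^{\alpha-1}|Z|+r|S|^\alpha\big)\le\tfrac12|Z|^\alpha+4r|S|^\alpha .$$

The first interface is empty, so summing over all splits gives $\sum|Z|^\alpha\le8r\sum|S|^\alpha$. Using (4) and (5),

$$W_\alpha\lesssim N+\sum_j2^jb_j^{\alpha\theta-1}\lesssim N\sum_{j=j_0}^J2^{(J-j)(2\sigma+1)(\gamma-1)}\,w_j^{-d(\alpha\theta-1)}.$$

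If $\gamma<1$, use $w_j\ge(J-j+1)^{-2}$. If $\gamma=1$, use $w_j\ge1/J$ and $\alpha\theta-1=1/(2\sigma)$. If $\gamma>1$, use $w_j\ge(j-j_0+1)^{-2}$ and $(J-j_0)(2\sigma+1)=J+O(1)$. In each case the bound is $O(\Phi_\alpha(N))$, and Lemma 1 transfers it to the basis. ∎

### 3.4. Estimates in two and three dimensions

Table 1 evaluates (1) for $u\in H^{p+1}\cap H_0^1$. It applies to every continuity from $C^0$ to $C^{p-1}$.

**Table 1.** Order of the cost at error $O(N^{-p/d})$, for fixed $p$.

| | 2D FLOPS | 2D memory | 3D FLOPS | 3D memory |
|---|---|---|---|---|
| Structured grid [1] | $N^{3/2}$ | $N\log N$ | $N^2$ | $N^{4/3}$ |
| Coarse separators, $p=1$ | $N\log^2N$ | $N$ | $N^{4/3}$ | $N$ |
| Coarse separators, $p=2$ | $N^{6/5}$ | $N$ | $N^{8/5}$ | $N^{16/15}$ |
| Coarse separators, $p\ge2$ | $N^{3p/(2p+1)}$ | $N$ | $N^{4p/(2p+1)}$ | $N^{8p/(6p+3)}$ |

By Theorem 2, the same bounds hold for singular solutions of adaptive rate $p$. In 2D, every solution of adaptive rate $\sigma<1$ has meshes that attain this rate and can be factored in $O(N)$ FLOPS.

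## 4. Sharpness of the estimates

Fix a dyadic cube $U$ whose concentric triple $3U$ lies in $\Omega$. Call $u$ *nondegenerate of order* $\sigma$ if

$$\|u-P\|_{H^1(Q)}^2\gtrsim\ell_Q^{2\sigma+d}\tag{7}$$

for every axis-parallel cube $Q\subset3U$ and every polynomial $P$ of degree at most $p$ in each variable.

If $u$ is $C^{p+1}$ near a point where $\partial_1^{p+1}u\ne0$, then (7) holds with $\sigma=p$ for a suitable $U$. Indeed, the $p$th difference of $\partial_1(u-P)$ in the direction $x_1$, with step $\ell_Q/(2p)$, has modulus $\gtrsim\ell_Q^p$ on half of $Q$.

For $0<\sigma<p$, take

$$u=\chi\sum_{j\ge0}a^{-j(1+\sigma)}\sin(\pi a^jx_1),$$

where $a$ is a large even integer and $\chi\in C_c^\infty(\Omega)$ equals one on $3U$. Apply the $p$th difference to $\partial_1u$ with the largest step $a^{-j}\le\ell_Q/(4p)$. It annihilates the later terms and multiplies term $j$ by $(-2)^p$. The earlier terms are smaller by a factor $O(a^{\sigma-p})$, so (7) holds. If the series is cut at $a^{-j}\simeq h$, the tail has $H^1$ norm $O(h^\sigma)$ and the head has $H^{p+1}$ norm $O(h^{\sigma-p})$. Hence this $u$ also has uniform rate $\sigma$.

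For a basis function $\phi$, let $O_\phi$ be the interior of its support. Consider a space $V\subset H_0^1$ of piecewise polynomials of degree at most $p$ in each variable, together with a basis. Call it *$\kappa$-regular* if:

- each element $K$ is convex and contains an axis-parallel cube of side $\operatorname{diam}K/\kappa$;
- $\operatorname{diam}O_\phi\le\kappa\operatorname{diam}K$ whenever $O_\phi$ meets $K$;
- the sets $O_\phi$ cover $U$.

All the spaces $V(T)$ are $\kappa$-regular for one value of $\kappa$. So are Lagrange spaces on shape-regular conforming simplicial meshes, once the elements meeting $U$ are small.

**Theorem 3.** *Assume one of the following.*

- *(i) The solution $u$ is nondegenerate of order $\sigma$, and $V$ is $\kappa$-regular.*
- *(ii) We have $d=2$ and $\sigma=1$, the solution $u$ is $C^2$ with definite Hessian on $3U$, and $V$ is the linear finite element space, with its nodal basis, on an arbitrary conforming triangulation.*

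*If $\inf_{v\in V}\|u-v\|_1\le N^{-\sigma/d}$ and $N$ is large enough, then every ordering has $W_\alpha\gtrsim\Phi_\alpha(N)$.*

In particular, Theorems 1 and 2 are sharp for every $0<\sigma\le p$.

### 4.1. Accuracy limits the number of large supports

For dyadic $H\le\ell_U$, call a dyadic cube of side $H$ in $U$ *coarse* if it meets some $O_\phi$ of diameter at least $H$. Let $\beta(H)$ be the number of such cubes.

**Lemma 4.** *Under (i) or (ii), every $v\in V$ satisfies*

$$\sum_H\beta(H)H^{2\sigma+d}\lesssim\|u-v\|_1^2 .$$

*In case (ii), the sets $O_\phi$ cover $U$ when the right side is small enough.*

*Proof.* (i) For an element $K$ meeting $U$, let $h_K=\min(\operatorname{diam}K,\ell_U)$. By convexity, $K\cap3U$ contains a cube of side $h_K/\kappa$, so

$$h_K^{2\sigma+d}\lesssim\|u-v\|^2_{H^1(K)}.\tag{8}$$

A coarse cube of side $H$ meets an element with $h_K\ge H/\kappa$. Such an element meets $O((h_K/H)^d)$ cubes of side $H$ in $U$. The sum in the lemma is therefore at most a constant times $\sum_Kh_K^d\sum_{H\le\kappa h_K}H^{2\sigma}$, and (8) applies.

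(ii) In this part, include the hat functions of boundary vertices in the definition of coarse cubes. This can only increase $\beta$.

Let $Q$ be coarse, and let $x\in Q$ lie in the support of a hat function with vertex $y$ and diameter at least $H$. There is a segment $I_Q\subset3Q$ of length $H/4$ inside a single closed triangle. If $|x-y|\ge H/4$, start at $x$ and move toward $y$. Otherwise start at $y$ and move toward a farthest point of the support. Define

$$[g]_Q^2=H^{-1}\inf_{P\text{ affine}}\|g-P\|_{L^2(I_Q)}^2 .$$

Let $e=u-v$, extended by zero. Since $v$ is affine on $I_Q$ and the Hessian of $u$ is definite, $[e]_Q^2\gtrsim H^4$. The trace inequality and the Bramble–Hilbert lemma give

$$[g]_Q^2\lesssim H^{-2}\|g\|_{L^2(5Q)}^2+H^{-1}\|g\|_{L^2(5Q)}\|\nabla g\|_{L^2(5Q)},\qquad [g]_Q^2\lesssim H^2|g|_{H^2(5Q)}^2 .$$

Write $e=\sum_{m\ge0}e_m$ by cutting its Fourier transform into the unit ball and the dyadic annuli of radius $2^m$. Summing over the coarse cubes of side $H$ gives

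$$\Big(\sum_Q[e_m]_Q^2\Big)^{1/2}\lesssim\min\{2^mH,\ (2^mH)^{-1/2}\}\,\|e_m\|_{H^1(\mathbb R^2)} .$$

The triangle inequality in $m$ and Young's inequality for sequences yield $\sum_H\sum_Q[e]_Q^2\lesssim\|e\|_1^2$. This proves the estimate.

If the right side is small, then $\beta(\ell_U)=0$. No boundary hat function then meets $U$, so the interior ones cover it. ∎

### 4.2. Small fronts require large supports

*Proof of Theorem 3.* Since $\Phi_\alpha(cN)\simeq\Phi_\alpha(N)$, Lemma 4 allows us to assume

$$\sum_H\beta(H)H^{2\sigma+d}\le N^{-2\sigma/d}.\tag{9}$$

Fix an ordering and write $W=W_\alpha$.

**The linear bound.** Take $H$ to be a sufficiently large constant multiple of $N^{-1/d}$, rounded to a power of two. By (9), the coarse cubes of side $H$ fill at most half of $U$. The rest is covered by supports of volume at most $H^d$. Thus $W\ge\dim V\gtrsim N$, which settles the case $\gamma<1$.

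**One level.** Let $\mathcal L$ be the set of dyadic $\ell\le\ell_U$ with $\ell^{2\sigma+d}>N^{-2\sigma/d}$. It has $L\simeq\log N$ members. For $\ell\in\mathcal L$ we have $\beta(\ell)=0$, so each $O_\phi$ meets at most $2^d$ dyadic cubes of side $\ell$ in $U$.

Let $\psi(t)$ be the number of fronts of size at least $t$, and let $c_0=2^{-d-1}\ell_U^d$. Suppose that $\ell\in\mathcal L$, $t\ge1$ and

$$\psi(t)\le c_0\,t\,\ell^{-d}.\tag{10}$$

Let $H$ be the largest power of two with $8d\,tH^{d-1}\le\ell^{d-1}$. We claim that

$$\beta(H)H^{2\sigma+d}\gtrsim\ell^{2\sigma}\,t^{-(2\sigma+1)/(d-1)}.\tag{11}$$

The *filled graph* joins each vertex to the rest of its front. It is chordal, and so are its induced subgraphs. A chordal graph with nonnegative vertex weights has a clique whose removal leaves components of at most half the total weight [20].

For a dyadic cube $Q\subset U$ of side $\ell$, take the subgraph induced by the functions whose $O_\phi$ meets $Q$. Assign each $x\in Q$ to the first function $\phi(x)$ with $x\in O_\phi$, and weight each function by the volume assigned to it. Let $S_Q$ be the resulting clique.

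A clique with at least $2t$ vertices contains at least $t$ vertices whose fronts have size at least $t$. So at most $2^d\psi(t)/t$ of the cubes $Q$ have $|S_Q|\ge2t$. By (10), at least half of the cubes have $|S_Q|<2t$. Fix one of these, and put

$$X=Q\cap\bigcup_{\phi\in S_Q}O_\phi .$$

Choose $x,y\in Q$ independently and uniformly, and join them by changing one coordinate at a time. If this path misses $X$, it is covered by open sets $O_\phi$ with $\phi\notin S_Q$. Then $\phi(x)$ and $\phi(y)$ lie in one component, an event of probability at most $1/2$.

Each leg of the path lies on a uniformly distributed axis-parallel line. Hence the $d$ projections of $X$ onto the coordinate hyperplanes have total measure at least $\ell^{d-1}/2$. Supports of diameter less than $H$ contribute at most $2t\,dH^{d-1}\le\ell^{d-1}/4$. The rest of $X$ is covered by coarse cubes of side $H$, so $Q$ contains at least $(\ell/H)^{d-1}/(4d)$ of them. Summing over $Q$ gives $\beta(H)H^{d-1}\gtrsim1/\ell$, which is (11).

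**The case $\gamma>1$.** We always have $\psi(t)\le Wt^{1-\alpha}$. Thus (10) holds for

$$\ell=\ell_U,\qquad t=(2^{d+1}W)^{1/\alpha}.\tag{12}$$

By (9) and (11), $N^{-2\sigma/d}\gtrsim W^{-2\sigma/(d\gamma)}$. That is, $W\gtrsim N^\gamma$.

**The case $\gamma=1$.** For $\ell\in\mathcal L$, put

$$t_\ell=\Big(\frac{4W\ell^d}{c_0L}\Big)^{1/\alpha}.$$

Since $W\ell^d\gtrsim N^{d/(2\sigma+d)}$, we have $t_\ell\ge1$ for large $N$. The numbers $t_\ell^{\alpha-1}$ form a geometric sequence with ratio at least two, so

$$\sum_{\ell\in\mathcal L}t_\ell^{\alpha-1}\psi(t_\ell)\le2W .$$

A level at which (10) fails contributes more than $4W/L$ to this sum. Hence (10) holds for at least $L/2$ levels.

For each of them, the right side of (11) is $\simeq(L/W)^{2\sigma/d}$. The corresponding $H$ is comparable to $\ell^{1/(2\sigma+1)}$ times a factor independent of $\ell$. So each value of $H$ occurs for boundedly many levels. Summing (11) and using (9),

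$$N^{-2\sigma/d}\gtrsim L\,(L/W)^{2\sigma/d}.$$

This gives $W\gtrsim NL^{1+d/(2\sigma)}$. ∎

### 4.3. Meshes that equidistribute the error

Refinement by error reduction per unknown aims to make the element errors comparable. Meshes with this property cannot achieve the saving in FLOPS.

**Corollary.** *Assume (i). Suppose that the mesh has $m$ elements and that some $v\in V$ satisfies*

$$\|u-v\|^2_{H^1(K)}\le N^{-2\sigma/d}/m\quad\text{for every element }K.$$

*Then, for large $N$, every ordering has $W_\alpha\gtrsim N^{\alpha(d-1)/d}$.*

*Proof.* Let $h$ be the largest $h_K$ among the elements meeting $U$. Then $m\gtrsim h^{-d}$, so (8) gives $h\lesssim N^{-1/d}$. Hence $\beta(H)>0$ only if $H\lesssim N^{-1/d}$. The choice (12) is available for every $\gamma$, and by (11) it gives $\beta(H)>0$ for some $H\simeq W^{-1/(\alpha(d-1))}$. ∎

## 5. Conclusions

For a fixed degree and a nondegenerate solution that converges at the matching rate, the least cost of exact elimination at a given energy error is of order (1), over all regular discretizations and all orderings. The optimal meshes have the same order of unknowns as those that equidistribute the error, yet they need fewer FLOPS by a power of $N$. The price of an unknown therefore depends on its place in the elimination tree, for $C^0$ spaces as well as for smooth splines. The gain is largest for $p=1$, where the 2D factorization is nearly linear and the 3D factors fit in linear memory.

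The results are asymptotic. We have not tracked the dependence of the constants on $p$ or measured the problem size at which the saving appears. Theorem 1 gives explicit meshes, whereas the construction in Theorem 2 uses the solution itself. Whether an algorithm driven by a posteriori error estimates attains the same cost remains open.
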